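# The Accuracy Limit of Loss Weighting: Sharp Bounds for Saddle-Point PINN Training on a Long-Time Convection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bylinkin et al. (2025) train physics-informed neural networks (*PINN*s) by Bregman gradient descent ascent (`BGDA`) over the loss weights, and report lower errors than earlier weighting rules. We determine how far any weighting rule can go on one model problem. It is linear convection over a long horizon $T$, with frozen piecewise-linear features on a fine mesh of $n$ time cells and one weight for each of $M=o(n)$ equal time windows. Put

$$E=\frac{T^4}{24\,n^2M}\coth\frac{\ln N}{2M}.$$

Consider $N$ plain gradient steps from zero, with stepsizes at most half the inverse smoothness constant. If $E\to0$, every schedule of weights leaves a worst-time relative error of at least $(1-o(1))E$. Tuned `BGDA` with the KL divergence attains $(1+o(1))E$, provided that $M\le T$, $N$ is superpolynomial in $n$, and $E$ dominates the discretization terms. On an explicit family of instances, all such schedules need $\exp(\Omega(\sqrt T))$ steps to reach error $1/2$, whereas diagonally scaled descent reaches vanishing error in polynomial time.

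## 1 Introduction

A *PINN* solves a differential equation by minimizing its squared residuals together with the misfit of the initial and boundary data (Raissi et al., 2019). A finite model cannot in general make all these losses $\mathcal L_0,\dots,\mathcal L_M$ vanish, so the result depends on how they are weighted. Bylinkin et al. (2025) let an adversary choose the weights:

$$\min_\theta\max_{\pi\in S}\Big[\mathcal L(\theta,\pi)=\sum_{r=0}^M\pi_r\mathcal L_r(\theta)-\lambda D_\psi(\pi,\hat\pi)\Big].\tag{1}$$

Here $S$ is a convex subset of the simplex and $D_\psi$ is a Bregman divergence. Their method, `BGDA`, takes a Euclidean step in $\theta$ and a mirror step in $\pi$. For an $L$-smooth objective, they bound the time to reach an $\varepsilon$-stationary point of $\Phi=\max_\pi\mathcal L(\cdot,\pi)$ by $\mathcal O(\kappa^4/\varepsilon^2)$, where $\kappa=L/\lambda$.

Their experiments measure a different quantity, the relative error **L2RE** of the solution. An adaptive variant of `BGDA` has the lowest error on most of the benchmark. On the two long-time problems, however, its errors are $0.998$ and $0.975$, and the competing methods fail as well. Stationarity bounds do not tell us whether a better ascent step, another divergence or more weights could remove such errors.

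We therefore ask for the smallest error that any rule for the weights can reach in $N$ steps. We answer this question, including the leading constant, for a linear model of the convection problem

$$\partial_tu+\partial_xu=0,\quad 0<t<T,\qquad u(0,x)=\cos x,\tag{2}$$

with periodic boundary conditions. On this example, the ascent step of `BGDA` is asymptotically optimal. Its Euclidean descent step loses an exponential factor.

## 2 Related Works

### 2.1 Loss Weighting in *PINN*s

Weights have been derived from gradient statistics (Wang et al., 2021), from the neural tangent kernel (Wang et al., 2022), and from minimax formulations (Liu and Wang, 2021; Bylinkin et al., 2025). De Ryck et al. (2024) and Rathore et al. (2024) explain slow training through the condition number of a fixed loss, and advocate preconditioning. In our example the uniformly weighted loss has a polynomial condition number, so such arguments do not give our bound. They also do not cover weights that change arbitrarily during training.

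### 2.2 Long Time Horizons

Convection is a standard failure case (Krishnapriyan et al., 2021). Collapse to the zero solution is documented by Daw et al. (2023) and Penwarden et al. (2023). Ma et al. (2026) relate it to weak correlation of gradients, and contrast *PINN*s with the Jacobi iteration for finite elements. The numerical dissipation of least-squares finite elements is classical (Carey and Jiang, 1988), and it is the mechanism behind our example.

Wang et al. (2024) introduced causal weights that favor early time windows. The closest theoretical work that we know is Turinici (2024). Under a postulated cost model for the optimizer, it finds that the best time weighting is exponential, with a rate proportional to the growth rate of the equation. That model gives uniform weights at zero growth. Problem (2) has zero growth, yet an analysis of the actual iteration shows that strongly nonuniform weights are needed. We know of no earlier matching bounds on the error over all weight schedules.

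### 2.3 Estimates for Time-Dependent Diffusions

Our lower bound treats training as a random walk with killing and time-dependent conductances. Exponentially weighted norms for diffusions go back to Davies (1987). Time-dependent versions appear in Dembo et al. (2017) and, in $L^p$ with degenerate coefficients, in Lemm et al. (2026). We borrow this idea and combine it with the classical Schur test. Our test vectors make the killing cancel the growth of the norm in each window separately, so the estimate holds for every schedule.

## 3 Our Contribution

All results concern problem (2) and the losses of Section 4.

- **A lower bound for all schedules.** Under Assumption 1, every weighted descent (Definition 1) has worst-time error at least $(1-o(1))E$ when $E\to0$ (Theorem 1). The weights may depend on the whole history and on the exact solution.
- **Optimality of the saddle-point formulation.** Under Assumptions 1 and 2, `BGDA` attains this bound with a uniform $\hat\pi$, which carries no information on the order of the windows (Theorem 2). Its **L2RE** is within a factor $\sqrt5+o(1)$ of the best weighted descent.
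- **The effect of the other design choices.** Diagonal scaling of the descent step gives an exponential speedup (Proposition 1). With trainable knots and $T\le n=o(T^2)$, the global solution of (1) with uniform $\hat\pi$ has **L2RE** at least $1-o(1)$ (Proposition 2).

| Approach | Iterations | Error |
|---|---|---|
| Any weighted descent | at most $e^{\sqrt T/48}$ | $\mathbf{L2RE}>1/2$ |
| Any weighted descent | $e^{(1-o(1))\sqrt T/(12\delta)}$ are necessary | $\mathrm{Err}\le\delta$ |
| `BGDA` with KL | $e^{(1+o(1))\sqrt T/(12\delta)}$ suffice | $\mathrm{Err}\le\delta$ |
| Fixed weights, diagonal scaling | $\mathcal O(T^3\ln T)$ suffice | $\mathrm{Err}=\mathcal O(T^{-1/2})$ |

*Table 1: The instance $n=T^{7/4}$, $M=T$ for large $T$, with $T^{-1/2}\ll\delta\ll1$. $\mathrm{Err}$ is the worst-time relative error.*

## 4 Setup

### 4.1 Model and Notation

Divide $[0,T]$ into $n=mM$ cells of length $h=T/n$. Group them into consecutive windows $I_1,\dots,I_M$ of $m$ cells each. The model is

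$$u_\theta(t,x)=\operatorname{Re}\big(z(t)e^{-ix}\big),$$

where $z$ is the piecewise-linear function with $z(jh)=\theta_j$, and $\theta\in\mathbb C^{n+1}\cong\mathbb R^{2n+2}$. This is a trainable output layer on frozen features. The features are products of $\cos x$ or $\sin x$ with hat functions of $t$, each made of three ReLU units. The exact solution corresponds to $z(t)=e^{it}$.

We normalize the spatial norm so that $\|\cos\|=1$. The mean squared residuals are then

$$\mathcal L_0=|z(0)-1|^2,\qquad \mathcal L_r=\frac MT\int_{I_r}|z'-iz|^2\,dt,\quad r=1,\dots,M.\tag{3}$$

These are also collocation losses, since two Gauss points per cell and three equispaced points in $x$ compute the integrals exactly. The case $M=1$ has one weight per operator. Larger $M$ treats the residual on each window as a separate operator in (1).

We measure accuracy by

$$\mathrm{Err}=\max_{t\le T}|z(t)-e^{it}|,\qquad \mathbf{L2RE}=\Big(\frac1T\int_0^T|z-e^{it}|^2dt\Big)^{1/2}\le\mathrm{Err}.$$

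For a budget of $N\ge2$ iterations, put

$$Q=\frac{T^4}{12n^2},\qquad E=\frac{Q}{2M}\coth\frac{\ln N}{2M}.$$

Since $\max\{1,1/x\}\le\coth x\le1+1/x$, we have

$$\max\Big\{\frac Q{2M},\frac Q{\ln N}\Big\}\le E\le\frac Q{2M}+\frac Q{\ln N}.\tag{4}$$

### 4.2 Assumptions

Limits are taken along a sequence of tuples $(T,n,M,N)$.

**Assumption 1.** $T\to\infty$, $h\to0$ and $m\to\infty$.

The next assumption is used only for the upper bound on `BGDA`.

**Assumption 2.** $M\le T$, $\ \ln n=o(\ln N)$, $\ h+Th^2=o(E)$ and $E\to0$.

### 4.3 Properties of the Objective

Define $\beta,\varphi,c,\mu,\nu,K_0$ by

$$\beta e^{i\varphi}=1-\frac{h^2}6+ih,\qquad c=\cosh\mu=\frac{1+h^2/3}{\beta},\qquad\nu=m\mu,\qquad K_0=\frac{\beta}{mh^2},$$

with $\beta,\mu>0$. Let $H_r$ be the sum, over the cells of $I_r$, of the matrices $\begin{pmatrix}c&-1\\-1&c\end{pmatrix}$ placed at the two nodes of the cell.

**Lemma 1.** *In the coordinates $a_j=\theta_je^{-ij\varphi}$,*

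$$\mathcal L_0=|a_0-1|^2,\qquad\mathcal L_r=K_0\,\bar a^{\top}H_ra,\qquad\sum_{r\ge1}H_r\succeq(c-1)I.$$

*As $h\to0$, we have $1\le\beta=1+o(1)$, $\ \varphi=h+\mathcal O(h^3)$, $\ \mu=(1+o(1))h^2/\sqrt{12}$ and $\nu=(1+o(1))\sqrt Q/M$.*

The proof is in Appendix A. The change of coordinates is an isometry, so it commutes with gradient descent. Because $c>1$, each residual loss pulls the amplitude slightly toward zero. Only $\mathcal L_0$ restores it.

## 5 Algorithm and Analysis

Let $\Lambda_r$ be the Lipschitz constant of $\nabla\mathcal L_r$.

**Definition 1.** A *weighted descent* is any sequence

$$\theta^0=0,\qquad\theta^{k+1}=\theta^k-\sum_{r=0}^M\gamma_r^k\nabla\mathcal L_r(\theta^k),\qquad0\le\gamma_r^k\le\frac1{2\Lambda_r}.$$

There is no restriction on how the $\gamma_r^k$ are chosen. The losses are convex quadratics, so $L$-smoothness of $\mathcal L(\cdot,\pi)$ implies $\pi_r\Lambda_r\le L$. Hence the definition covers `BGDA` with $\gamma_\theta\le1/(2L)$, for every $S,\psi,\hat\pi,\lambda$ and every ascent stepsize. It also covers gradient descent with causal, kernel-based or gradient-based weights under the same stepsize bound.

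### 5.1 Lower Bound

The main step is an estimate that does not depend on the schedule.

**Lemma 2.** *Let $m\ge3$ and $b>0$. Define $\tau>0$, $\sigma$ and $p$ by*

$$\sinh(2\tau+\nu)=\sinh\nu\,\coth\frac b2,\qquad\sigma=\ln\frac{\cosh(\tau+\nu-\mu)}{\cosh(\tau+\mu)},\qquad p=1+\frac{1-e^{-b}}{m\sinh\mu\,\tanh\tau}.$$

*Then every weighted descent satisfies $a^k\in[0,1]^{n+1}$ for all $k$, and*

$$|\theta_j^N|^p\le N\exp\Big(-\frac{bj}m-\frac{(p-1)\sigma(j-1)}m\Big),\qquad0\le j\le n.$$

The proof is in Appendix B. Choosing $b$ to cancel the factor $N$ gives our main result.

**Theorem 1.** *Let Assumption 1 hold and let $E=o(\sqrt Q)$. For each fixed $s\in(0,1]$, every weighted descent satisfies*

$$|z^N(sT)|\le\exp\big(-(1-o(1))s^2E\big),$$

*uniformly over schedules. If $E\to0$, the condition $E=o(\sqrt Q)$ holds automatically, and*

$$\mathrm{Err}(\theta^N)\ge(1-o(1))E,\qquad\mathbf{L2RE}(\theta^N)\ge(1-o(1))\frac E{\sqrt5}.\tag{5}$$

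The proof is in Appendix C. It also shows that for any initialization with $\max_j|\theta_j^0|\le A<1$, the bounds (5) lose only the factor $1-A$.

With a single window and a large budget, $E$ is about $Q/2$. Additional weights divide this value by

$$M\tanh\frac{\ln N}{2M}\le\min\Big\{M,\frac{\ln N}2\Big\}.$$

A similar limit holds at convergence, whichever optimizer is used.

**Corollary 1.** *Let Assumption 1 hold. Let $\theta$ be the stationary point of $\sum_r\pi_r\mathcal L_r$, where the weights are positive and $\max\pi/\min\pi\le R$. Evaluate $E$ at $N=\lceil n^8R\rceil$. If $E\to0$, then $\theta$ satisfies (5).*

For the KL divergence on a full-dimensional convex subset of the simplex, the curvature of (1) in $\pi$ along $e_r-e_{r'}$ is at least $\lambda/(2\pi_r)$ in magnitude. Thus $L$-smoothness in $\pi$ allows $R=2\kappa$. By (4), the error of the exact saddle point can then decrease no faster than $Q/\ln(n^8\kappa)$.

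### 5.2 Matching Upper Bound

Take the full simplex, the KL divergence, uniform $\hat\pi$ and the ascent stepsize $\gamma_\pi=1/\lambda$. The method of Bylinkin et al. (2025) then reads as follows.

> **Algorithm 1** (`BGDA`). Start from $\theta^0=0$ and $\pi^0=\hat\pi$. For $k=0,\dots,N-1$, set
>
> $$\theta^{k+1}=\theta^k-\gamma_\theta\sum_r\pi_r^k\nabla\mathcal L_r(\theta^k),\qquad\pi_r^{k+1}\propto\exp\big(\mathcal L_r(\theta^k)/\lambda\big).$$
>
> Output $\theta^N$.

As the amplitude decays in time, so does the unavoidable part of the residual. The adversary therefore favors early windows. The next lemma quantifies this effect.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Fix $\epsilon>0$ and set*

$$\lambda=(1+\epsilon)\frac{h^2E}{6\ln N}.\tag{6}$$

*Then the solution $(a^*,\pi^*)$ of (1), with the choices above, is real and satisfies*

$$1-(1+\epsilon+o(1))E\le a_j^*\le1\quad\text{for all }j,\qquad\min_r\pi_r^*\ge N^{-(1+\epsilon)^{-1/2}-o(1)}.$$

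The proof is in Appendix D. The smallest weight is much larger than $1/N$, so $N$ steps suffice to approach this point.

**Theorem 2.** *Let Assumptions 1 and 2 hold and fix $\epsilon>0$. Algorithm 1 with $\lambda$ from (6) and $\gamma_\theta=\lambda/(8n^4)$ is eventually a weighted descent, and it satisfies*

$$\mathrm{Err}(\theta^N)\le(1+\epsilon+o(1))E,\qquad\|\nabla\Phi(\theta^N)\|^2\le N^{-1+o(1)}.$$

The proof is in Appendix E. Letting $\epsilon\to0$ slowly matches Theorem 1, including the constant.

The stationarity measure decays polynomially in $N$, while the error stays above $(1-o(1))Q/\ln N$. A sharper stationarity rate for `BGDA` therefore cannot give better accuracy on this problem.

## 6 Worked Example

Let $T$ be the fourth power of an integer, and take $n=T^{7/4}$ and $M=T$. Then $Q=\sqrt T/12$ and $h+Th^2=\mathcal O(T^{-1/2})$. Steps of length zero are allowed, so a lower bound for $N$ steps also applies to fewer steps.

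For $N=\lfloor e^{Q/4}\rfloor$ we have $E\to4$. Theorem 1 gives

$$\mathbf{L2RE}\ge1-\int_0^1e^{-4s^2}ds-o(1)>\frac12.$$

For $\ln N\sim Q/\delta$ with $T^{-1/2}\ll\delta\ll1$, we have $E\sim\delta$, and Assumption 2 holds. Theorems 1 and 2 give the second and third rows of Table 1.

### 6.1 Exploring the Descent Geometry

The exponential cost disappears under the classical Jacobi scaling.

**Proposition 1.** *Let Assumption 1 hold and let $Q\le M$. Put $f=\sum_r2^{-r}\mathcal L_r$, and let $J$ be the diagonal of its Hessian. The iteration $\theta^{k+1}=\theta^k-J^{-1}\nabla f(\theta^k)$, started at zero, reaches $\mathrm{Err}=\mathcal O(Q/M+Th^2)$ in $\mathcal O(h^{-4}\ln(1/h))$ steps.*

This gives the last row of Table 1.

### 6.2 Exploring Trainable Knots

A shallow ReLU network in $t$ can also move its knots. Let $\mathcal Z_n$ be the set of continuous piecewise-linear functions $[0,T]\to\mathbb C$ with at most $n$ pieces. We keep the integral losses (3).

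**Proposition 2.** *Let $2\le T\le n\le T^2$ and let $\hat\pi\in S$ be uniform. For every $M$, $\lambda\ge0$ and $\psi$, each $z\in\mathcal Z_n$ with $\Phi(z)\le\inf_{\mathcal Z_n}\Phi+1/n$ has*

$$\mathbf{L2RE}\ge1-\mathcal O\big((n/T^2)^{1/4}\big),$$

*with an absolute constant.*

Both propositions are proved in Appendix F. In our example, the solution of (1) on the uniform mesh has vanishing error by Lemma 3. Over the larger class $\mathcal Z_n$, it is asymptotically no better than the zero function.

## 7 Discussion

Under Assumptions 1 and 2, the best worst-time error of weighted descent on (2) is $(1+o(1))E$, and the KL saddle-point method attains it. An improvement to leading order must therefore change something other than the rule for the weights. Proposition 1 shows that rescaling the descent step is enough.

Theorem 1 relies on the maximum principle for hat features. It does not cover momentum, coordinatewise adaptive steps, weights that vary inside a cell, or smooth deep networks. In particular, it does not apply to the adaptive variant used in the experiments of Bylinkin et al. (2025). We also do not address their question about the exponent of $\kappa$ in the stationarity rate. It remains open whether momentum alone can beat the $1/\ln N$ law.

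## Appendix A. Proof of Lemma 1

Consider a cell with end values $x$ and $y$. Expanding $z$ about the midpoint gives

$$\begin{aligned}\int|z'-iz|^2&=h\Big|\frac{y-x}h-i\,\frac{x+y}2\Big|^2+\frac h{12}|y-x|^2\\&=\Big(\frac1h+\frac h3\Big)(|x|^2+|y|^2)-2\operatorname{Re}\Big[\bar xy\Big(\frac1h-\frac h6-i\Big)\Big]\\&=\frac\beta h\Big[c(|x|^2+|y|^2)-2\operatorname{Re}(\bar xye^{-i\varphi})\Big].\end{aligned}$$

Summing over a window and using $M/T=1/(mh)$ gives the formula for $\mathcal L_r$.

Next, $\beta^2=1+2h^2/3+h^4/36$, so $c^2-1=h^4/(12\beta^2)>0$. Each cell matrix has smallest eigenvalue $c-1$, and each node belongs to a cell. This gives the matrix inequality. The expansions follow from $\sinh\mu=h^2/(\sqrt{12}\beta)$ and $\tan\varphi=h/(1-h^2/6)$. ∎

## Appendix B. Proof of Lemma 2

**Step 1: splitting an iteration.** By Lemma 1, one step has the form

$$a\mapsto a-\sum_{r\ge1}\eta_rH_ra+\eta_0(1-a_0)e_0,\qquad\eta_r=2K_0\gamma_r,\quad\eta_0=2\gamma_0.\tag{7}$$

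We have $\Lambda_0=2$. For $r\ge1$, the matrix $H_r$ has a diagonal entry $2c$, so $\Lambda_r\ge4cK_0$. Hence $q_0=2\eta_0$ and $q_r=4c\eta_r$ lie in $[0,1]$.

Let $P_0$ be the map that resets $a_0$ to $1$, and let $P_r=I-H_r/(2c)$ for $r\ge1$. On the nodes $l=0,\dots,m$ of its window, $P_r$ acts by the symmetric nonnegative matrix $P$ given by

$$(Pa)_0=\frac{a_0}2+\frac{a_1}{2c},\qquad(Pa)_l=\frac{a_{l-1}+a_{l+1}}{2c}\ \ (0<l<m),\qquad(Pa)_m=\frac{a_m}2+\frac{a_{m-1}}{2c}.$$

Every $P_r$ preserves the cube $[0,1]^{n+1}$. Put $U_r=(1-q_r)I+q_rP_r$. Maps whose indices have the same parity involve disjoint coordinates, so (7) equals

$$\frac12\prod_{r\text{ even}}U_r+\frac12\prod_{r\text{ odd}}U_r.\tag{8}$$

Thus the step preserves the cube, and its linear part has nonnegative entries.

**Step 2: a Schur test on one window.** The definition of $\tau$ is equivalent to $\tanh(\tau+\nu)=e^b\tanh\tau$. Therefore

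$$(p-1)\sinh\mu\,\tanh\tau=\frac{1-e^{-b}}m,\qquad(p-1)\sinh\mu\,\tanh(\tau+\nu)=\frac{e^b-1}m.\tag{9}$$

Take the test vectors

$$g_l=\cosh(\tau+(m-l)\mu),\qquad y_l=1+(e^b-1)\frac lm.$$

For $0<l<m$ we have $(Pg)_l=g_l$ and $(Py)_l\le y_l$. At the two ends,

$$\frac{(Pg)_0}{g_0}=1-\frac{\sinh\mu\tanh(\tau+\nu)}{2c},\qquad\frac{(Py)_0}{y_0}\le1+\frac{e^b-1}{2cm},$$

$$\frac{(Pg)_m}{g_m}=1+\frac{\sinh\mu\tanh\tau}{2c},\qquad\frac{(Py)_m}{y_m}\le1-\frac{1-e^{-b}}{2cm}.$$

By (9) and $1+x\le e^x$, for every $l$,

$$\frac{(Py)_l}{g_l^{p-1}}\le v_l:=\frac{y_l}{(Pg)_l^{p-1}}.$$

For $a\ge0$, Hölder's inequality gives

$$(Pa)_l^p\le(Pg)_l^{p-1}\sum_{l'}P_{ll'}\,g_{l'}^{1-p}a_{l'}^p.$$

Multiply by $v_l$, sum over $l$, and use the symmetry of $P$:

$$\sum_lv_l(Pa)_l^p\le\sum_l(Py)_l\,g_l^{1-p}a_l^p\le\sum_lv_la_l^p.\tag{10}$$

**Step 3: a common potential.** Define

$$w_{(r-1)m+l}=\Big(\frac{v_m}{v_0}\Big)^{r-1}\frac{v_l}{v_0},\qquad F(a)=\sum_jw_ja_j^p.$$

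The two definitions of $w$ agree at each shared node, and $w_0=1$. On each window, $w$ is a multiple of $v$. So (10) gives $F(P_ra)\le F(a)$ on the cube for $r\ge1$. Also $F(P_0a)\le F(a)+1$.

Since $F$ is convex, (8) shows that one step increases $F$ by at most $1$. As $F(0)=0$, we get $w_j(a_j^N)^p\le N$.

**Step 4: growth of $w$.** Convexity of the exponential gives $y_l\ge e^{bl/m}$. From $g_0\ge cg_1$ we get $(Pg)_0\ge g_1$. Also $(Pg)_m\le g_{m-1}$. Since $\sigma=\ln(g_1/g_{m-1})$,

$$v_m/v_0\ge e^{b+(p-1)\sigma}.$$

For $1\le l\le m-1$, convexity of $\ln\cosh$ gives $\ln(g_1/g_l)\ge\sigma(l-1)/(m-2)$. Hence

$$v_l/v_0\ge\exp\big(bl/m+(p-1)\sigma(l-1)/m\big),$$

and this also holds for $l=0$ and $l=m$. Combining the two displays gives $w_j\ge\exp(bj/m+(p-1)\sigma(j-1)/m)$. Step 3 finishes the proof. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Let $j$ be a node with $|j-sn|\le1$, and put $s_j=j/n$. Apply Lemma 2 with

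$$b=\frac{m\ln N}j=\frac{\ln N}{s_jM}.$$

It gives

$$|\theta_j^N|\le\exp\big(-(1-1/p)\,\sigma\,(j-1)/m\big).$$

By Lemma 1, $\nu\le\nu\coth(b/2)\le(2+o(1))E/\sqrt Q\to0$. Hence

$$2\tau+\nu=(1+o(1))\,\nu\coth(b/2)\to0.$$

Using $m\sinh\mu\le\sinh\nu$, we obtain

$$p-1=\frac{\sinh\nu}{m\sinh\mu\,\sinh\tau\,\sinh(\tau+\nu)}\to\infty.$$

Using $m\to\infty$, we obtain

$$\sigma=\int_{\tau+\mu}^{\tau+\nu-\mu}\tanh x\,dx=(1+o(1))(\nu-2\mu)\Big(\tau+\frac\nu2\Big)=(1+o(1))\frac{\nu^2}2\coth\frac b2.$$

Therefore

$$(1-1/p)\,\sigma\,\frac{j-1}m=(1+o(1))\,s_j\frac Q{2M}\coth\frac{\ln N}{2s_jM}\ge(1-o(1))s^2E.$$

The last inequality holds because $x\coth x$ is increasing. The value $z^N(sT)$ is a convex combination of such nodal values, which proves the first claim.

By (4), $E^2/Q\le2E$. So $E\to0$ implies $E=o(\sqrt Q)$. In that case $(1-|z^N(sT)|)/E$ is nonnegative and has lower limit at least $s^2$. Taking $s=1$ bounds $\mathrm{Err}$. Fatou's lemma and $\int_0^1s^4ds=1/5$ bound **L2RE**. ∎

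*Other initializations.* Fix the realized schedule. Let $W\ge0$ be the product of the linear parts of the steps, and let $\tilde a^N$ be the iterate started from zero. Then $a^N=\tilde a^N+Wa^0$. Invariance of the cube gives $W\mathbf 1\le\mathbf 1-\tilde a^N$. Hence $1-|a_j^N|\ge(1-A)(1-\tilde a_j^N)$.

**Corollary 1.** Eventually $\Lambda_r\le n^2$, $K_0\ge1/n$ and $c-1\ge n^{-4}$. Run the weighted descent with constant steps $\gamma_r=\pi_r/(2n^2\max\pi)$. Its fixed point is $\theta$. The linear part of (7) is nonnegative, with row sums at most

$$1-(c-1)\min_{r\ge1}\eta_r\le1-\frac1{n^7R}.$$

So the fixed point lies in the cube, and the $N$-th iterate is within $e^{-n}$ of it in every coordinate. Since $E\ge Q/(2M)\ge n^{-3}$ eventually, Theorem 1 gives the claim. ∎

## Appendix D. Proof of Lemma 3

Put $C=\cosh\nu$, $\rho=C-1/C$ and $K=K_0\sinh\mu/\sinh\nu$. We first describe the minimizer for fixed weights.

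**Lemma 4.** *Let all $\pi_r>0$, and let $a$ minimize $\sum_r\pi_r\mathcal L_r$. Put $x_r=a_{rm}$ and $d_r=x_{r-1}/C-x_r$. Then $0<x_M\le a_j\le1$ for all $j$, and*

$$\mathcal L_r=K(Cd_r^2+\rho x_{r-1}^2),\qquad1\le r\le M,\tag{11}$$

$$\pi_0(1-x_0)=\pi_1K(d_1+\rho x_0),\qquad\pi_rCd_r=\pi_{r+1}(d_{r+1}+\rho x_r)\ \ (1\le r<M),\qquad d_M=0.\tag{12}$$

*Moreover, $d_r>0$ for $r<M$, and $0\le x_{r-1}-x_r\le d_r+C-1$.*

*Proof.* The weighted loss is strongly convex. Gradient descent from zero with small steps converges to $a$, so $a\in[0,1]^{n+1}$ by Lemma 2. If $a_j=0$ for some $j\ge1$, stationarity at node $j$ forces $a_{j-1}=0$. But $a_0=0$ contradicts stationarity at node $0$. Hence $a>0$.

Inside a window, stationarity reads $a_{j-1}+a_{j+1}=2ca_j$. Thus

$$a_{(r-1)m+l}=\frac{x_{r-1}\sinh((m-l)\mu)+x_r\sinh(l\mu)}{\sinh\nu}.$$

Substitution gives $\mathcal L_r=K[C(x_{r-1}^2+x_r^2)-2x_{r-1}x_r]$, which is (11). Differentiating in $x_0,\dots,x_M$ gives (12). Backward induction then gives $d_r>0$ for $r<M$.

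In particular, $x_{r-1}\ge Cx_r$. The last display now yields $a_{(r-1)m+l}\ge x_r\cosh((m-l)\mu)\ge x_M$. Finally, $x_{r-1}-x_r=d_r+(1-1/C)x_{r-1}$. ∎

We turn to Lemma 3. The function

$$\Phi=\lambda\ln\Big(\frac1{M+1}\sum_re^{\mathcal L_r/\lambda}\Big)$$

is convex and coercive. Its minimizer $a^*$ also minimizes $\sum_r\pi_r^*\mathcal L_r$, where $\pi_r^*\propto e^{\mathcal L_r(a^*)/\lambda}$. So Lemma 4 applies, and we drop the stars. Since $E\to0$, we have $\nu\to0$, and

$$\rho\sim Q/M^2,\qquad K\sim M^2/T^2,\qquad K\rho\sim h^2/12.$$

**Step 1: parametrizing $\lambda$.** The function $\coth(b/2)/b$ decreases from $\infty$ to $0$. Hence there are unique $b,\zeta>0$ with

$$\lambda=\frac{2K\rho\zeta}b,\qquad\zeta=\frac\rho2\coth\frac b2=\frac\rho2+\frac\rho{e^b-1}.$$

Let $b_0=(\ln N)/M$ and $\alpha=b/b_0$. By (6),

$$\frac{\coth(b/2)}{\alpha\coth(b_0/2)}=1+\epsilon+o(1).$$

So $\alpha<1$ eventually. Since $x\coth x$ is increasing, the left side is at most $\alpha^{-2}$. Consequently,

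$$\alpha\le(1+\epsilon)^{-1/2}+o(1),\qquad M\zeta\le(1+\epsilon+o(1))E.\tag{13}$$

We will also use $\rho/b\le\zeta$ and $C-1=\rho C/(C+1)\le C\rho/2\le C\zeta$.

**Step 2: a maximum principle.** Let $\bar d=\max_rd_r$. If $M=1$, then $\bar d=0$. Otherwise $\bar d=d_r$ for some $r<M$. For this $r$, put $\xi=\bar d/x_r\ge\bar d$.

By (11), $d_r\ge d_{r+1}\ge0$ and $x_{r-1}=C(x_r+\bar d)$,

$$\mathcal L_r-\mathcal L_{r+1}\ge K\rho(x_{r-1}^2-x_r^2)\ge2K\rho x_r^2(\xi+C-1).$$

By (12), $\pi_r/\pi_{r+1}\le1+\rho/\xi$. Since $\mathcal L_r-\mathcal L_{r+1}=\lambda\ln(\pi_r/\pi_{r+1})$, we obtain

$$2K\rho x_r^2(\xi+C-1)\le\lambda\ln(1+\rho/\xi).\tag{14}$$

Dropping $C-1$ and using $\ln(1+x)\le x$ gives, for every $M$,

$$\bar d^{\,2}\le\frac\lambda{2K}\le\zeta^2.\tag{15}$$

**Step 3: the initial value.** If $\pi_0\ge\pi_1$, then (12), (15) and $M\le T$ give

$$1-x_0\le K(\zeta+\rho)=\mathcal O(E/T).$$

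Otherwise $\mathcal L_0<\mathcal L_1$, so

$$(1-x_0)^2\le K(C\zeta^2+\rho)=\mathcal O(E^2/T^2+h^2).$$

In both cases $1-x_0=o(E)$. Moreover, $x_0-x_M\le M(\bar d+C-1)=\mathcal O(E)$. Hence $x_M\to1$.

**Step 4: the sharp constant.** Suppose $M>1$. If $\xi\ge\rho/(e^b-1)$, then (14) gives $\xi+C-1\le\zeta/x_r^2$. Otherwise,

$$\xi+C-1\le\frac{\rho}{e^b-1}+\frac{C\rho}2\le C\zeta.$$

In both cases $\bar d+C-1\le(1+o(1))\zeta$, and this is also true for $M=1$. Thus

$$x_0-x_M\le(1+o(1))M\zeta.\tag{16}$$

Together with Step 3, (13) and Lemma 4, this proves the bound on $a^*$.

**Step 5: the range of the weights.** For $r,r'\ge1$, relations (11), (15) and (16) give

$$\ln\frac{\pi_r}{\pi_{r'}}\le\frac{KC\bar d^{\,2}+2K\rho(x_0-x_M)}\lambda\le\frac C2+(1+o(1))Mb=(\alpha+o(1))\ln N.$$

It remains to compare $\pi_0$ with $\pi_1$. Eventually $E\ge h\ge1/n$, so $\lambda=N^{-o(1)}$. By (12), $\pi_0/\pi_1\ge K\rho x_0=N^{-o(1)}$.

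If $\mathcal L_0\le\lambda$, then $\pi_0/\pi_1\le e$. Otherwise $1-x_0>\sqrt\lambda$, and (12) gives $\pi_0/\pi_1\le K(\zeta+\rho)/\sqrt\lambda\le N^{o(1)}$.

Since $\max\pi\ge1/(M+1)$, we conclude that $\min\pi\ge N^{-\alpha-o(1)}$. Now apply (13). ∎

## Appendix E. Proof of Theorem 2

Since $M\le T$, we have $K_0\le\beta n/T$. So eventually $\Lambda_r\le n$ for all $r$, and $\lambda\le1$. Algorithm 1 is then a weighted descent, and its iterates stay in the cube. On the cube, $\|\nabla\mathcal L_r\|\le n^2$.

Write $\pi(a)$ for the maximizing weights at $a$. For fixed $a$, the Jacobian of $a'\mapsto\sum_r\pi_r(a')\nabla\mathcal L_r(a)$ is $1/\lambda$ times the covariance of $\nabla\mathcal L_r(a)$ and $\nabla\mathcal L_r(a')$ under $\pi(a')$. Its norm is at most $n^4/\lambda$.

Put $B=2n^4/\lambda$, so that $\gamma_\theta=1/(4B)$, and let $\Delta_k=a^{k+1}-a^k$. Then $\Phi$ is $B$-smooth on the cube. For $k\ge1$ we have $\pi^k=\pi(a^{k-1})$, so the direction $G^k=-\Delta_k/\gamma_\theta$ satisfies

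$$\|G^k-\nabla\Phi(a^k)\|\le B\|\Delta_{k-1}\|.$$

Smoothness and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ give

$$\Phi(a^{k+1})\le\Phi(a^k)-\frac{\|\nabla\Phi(a^k)\|^2}{8B}-\frac{3B}2\|\Delta_k\|^2+\frac B8\|\Delta_{k-1}\|^2.$$

Define $V_k=\Phi(a^k)-\Phi(a^*)+B\|\Delta_{k-1}\|^2$. Then

$$V_k-V_{k+1}\ge\frac{\|\nabla\Phi(a^k)\|^2+B^2\|\Delta_{k-1}\|^2}{8B}.\tag{17}$$

The cube has diameter $\sqrt{n+1}$, so convexity gives

$$V_k\le\sqrt{n+1}\,\big(\|\nabla\Phi(a^k)\|+B\|\Delta_{k-1}\|\big).$$

Hence $V_k^2\le16B(n+1)(V_k-V_{k+1})$. As long as $V_k$ is positive, $1/V_k$ therefore grows by at least $1/(16B(n+1))$ per step. It follows that

$$V_N\le\frac{16B(n+1)}{N-1}=N^{-1+o(1)}.$$

By (17), $\|\nabla\Phi(a^N)\|^2\le8BV_N\le N^{-1+o(1)}$.

Next, $a^*$ minimizes the quadratic $\mathcal L(\cdot,\pi^*)$. By Lemma 1,

$$\Phi(a)-\Phi(a^*)\ge\mathcal L(a,\pi^*)-\mathcal L(a^*,\pi^*)\ge K_0(c-1)\min_r\pi_r^*\,\|a-a^*\|^2.$$

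Since $K_0(c-1)\ge n^{-5}$ and $E\ge1/n$, Lemma 3 gives

$$\|a^N-a^*\|^2\le N^{-1+(1+\epsilon)^{-1/2}+o(1)}=o(E^2).$$

Finally, $n|\varphi-h|=\mathcal O(Th^2)$, and linear interpolation of $e^{it}$ has error $\mathcal O(h^2)$. So for every $a$,

$$\mathrm{Err}\le\max_j|1-a_j|+\mathcal O(Th^2).\tag{18}$$

The error bound follows from Lemma 3 and $Th^2=o(E)$. ∎

## Appendix F. Proofs of Propositions 1 and 2

**Proposition 1.** Since $Q\le M$, we have $\nu=\mathcal O(1)$. Thus $C-1\le\rho=\mathcal O(Q/M^2)$ and $K\rho=K_0\sinh\mu\tanh\nu=\mathcal O(h^2)$.

Apply Lemma 4 with $\pi_r=2^{-r}$. Backward induction in (12) gives $d_r\le\rho$, and then $1-x_0\le K\rho$. Hence the minimizer of $f$ satisfies

$$0\le1-a_j\le K\rho+2M\rho=\mathcal O(h^2+Q/M).$$

The matrix $J$ acts on each $\theta_j$ as a real scalar, so it commutes with the change of coordinates. In the coordinates $a$, the Jacobi iteration matrix is nonnegative with row sums at most $1/c$. After $k$ steps, every coordinate is within $c^{-k}$ of the minimizer. As $\ln c\sim h^4/24$, this is at most $h^2$ for some $k=\mathcal O(h^{-4}\ln(1/h))$. Now apply (18). ∎

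**Proposition 2.** We first construct a function whose losses are all small. On $[0,\sqrt n]$, interpolate $f(t)=(1-t/\sqrt n)e^{it}$ on $n-1$ equal cells, and extend the result by zero to $[0,T]$. This function lies in $\mathcal Z_n$ and has $\mathcal L_0=0$.

We have $|f'-if|=n^{-1/2}$ and $|f''|\le3$, and the cells have length at most $2n^{-1/2}$. So the residual is $\mathcal O(n^{-1/2})$ almost everywhere. Since $\Phi\le\max_r\mathcal L_r$, it follows that $\inf\Phi=\mathcal O(1/n)$.

Now let $z$ be as in the statement, and put $\varrho=z'-iz$. Choosing $\pi=\hat\pi$ in (1) gives $\Phi(z)\ge\|\varrho\|^2_{L^2}/(2T)$. Thus $\|\varrho\|_{L^2}=\mathcal O(\sqrt{T/n})$.

On a piece of length $\ell$, the function $\varrho$ is affine and $z=\varrho'+i\varrho$. Affine functions satisfy $\|\varrho'\|\le\sqrt{12}\,\|\varrho\|/\ell$ in $L^2$ of the piece. Hence $\|z\|\le(1+\sqrt{12}/\ell)\|\varrho\|$ there.

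Put $\omega=(n/T^2)^{1/4}\le1$. The pieces shorter than $\omega T/n$ have total length at most $\omega T$. On the union $U$ of the remaining pieces,

$$\|z\|_{L^2(U)}=\mathcal O\Big(\frac n{\omega T}\sqrt{\frac Tn}\Big)=\mathcal O(\omega\sqrt T).$$

By the triangle inequality on $U$, we get $\mathbf{L2RE}\ge\sqrt{1-\omega}-\mathcal O(\omega)\ge1-\mathcal O(\omega)$. ∎
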